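# What Lagrange Multipliers Buy in Variational Quantum Optimization: A Root Law for Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational quantum eigensolver with constraints (VQEC) gives each constraint a Lagrange multiplier, whereas other methods merge the constraints into a penalty or build them into the circuit. This work asks how many circuit parameters the multipliers can replace. We consider linear costs over a finite set, and any smooth circuit with $P$ parameters and $M$ constraints that is independent of the cost and represents the problem exactly. Suppose that near some solution the decoding error grows at least as the $2r$-th power of the parameter error. Every analytic circuit has such an order $r$, and $r=1$ is quadratic growth. We prove that spurious local minima can be absent for all costs only if $(P+M+2)^{r(M+1)}\ge\Delta$, where $\Delta$ counts the edges of the solution polytope at that solution. For independent sets of a star, this root law is tight: at $r=1$ the least $P$ equals $\Delta^{1/(M+1)}$ up to a factor $O(M+1)$, and for larger $r$ the exponent is right within a factor of three. For $q\times q$ assignment with polynomial $P$ and bounded $r$, $\Theta(q)$ multipliers are necessary and sufficient. With $o(q/\log q)$ of them, almost every member of an explicit family of instances has a spurious local minimum. With $2q$ of them, VQEC with clipped angles reaches expected error $\epsilon$ in $\mathrm{poly}(q)/\epsilon^6$ shots for polynomially bounded costs.

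## I. INTRODUCTION

The variational quantum eigensolver [1] minimizes the expectation of an observable over the parameters of a variational quantum circuit (VQC). Constraints are handled in three main ways. They can be summed into a penalty Hamiltonian [2,3]. The circuit can be designed to output only feasible solutions [4]. Or each constraint can receive a Lagrange multiplier that is trained along with the circuit.

Le and Kekatos [5] developed the third option into VQEC, which was later extended to conic programs [6]. They bounded the duality gap under a universal approximation assumption. They also identified convergence to a local optimum as a risk, which they studied numerically. A VQEC iteration uses $2P+2$ circuit settings, however many compatible constraints there are. Parameters are thus expensive and multipliers are cheap. Can multipliers do the work of parameters, and at what exchange rate?

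Existing results do not answer this question. Reference [7] compares penalized and feasibility-preserving methods through their spectra. Broad classes of shallow circuits have poor local minima [8], while overparameterized or locally surjective circuits admit convergence guarantees [9,10]. Reference [11] removes local optima for generic MaxCut instances with $2^{n-1}-1$ commuting gates, and gives a conditional lower bound within that circuit family. Training is NP-hard in the worst case, both globally [12] and locally [13], but such hardness says nothing about tractable problems such as assignment. In classical optimization, Ref. [14] characterizes the parametrizations that preserve local minima for all continuous costs, and Ref. [15] bounds the size needed by the Burer–Monteiro parametrization.

Our approach is polyhedral. Its discrete ancestor is the fact that an exact local search must inspect all adjacent vertices [16]. We show that a circuit without spurious local minima yields a semidefinite lift [17,18] of a normal cone, with one auxiliary variable per multiplier. Linear lifts of the cones at a vertex were studied in [19]. Counting faces through algebraic degree follows [20,21], where the bounds depend on the order and rank of the matrices rather than on the number of auxiliary variables.

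### A. Contributions

All results concern exact, cost-independent formulations, and are stated in terms of a growth order $r$. Section II defines these notions and Section III gives examples. Section IV then makes four contributions.

*c1)* Theorem 1 is the root law. It is unconditional in the complexity-theoretic sense, and it concerns true local minima. It allows any number of qubits, any depth, shared or redundant parameters, and noncommuting observables.

*c2)* Theorem 2 shows that when the circuit is too small, spurious minima occur for almost all members of explicit instance families, with a large loss in cost.

*c3)* Theorem 3 matches the root law on one problem for every number of multipliers. It also shows that the dependence on $r$ cannot be removed.

*c4)* Theorem 4 proves a polynomial shot bound for VQEC with clipped angles on explicit linear programs with polynomially bounded data and multipliers. For assignment, this complements an exponential separation between many multipliers and at most one.

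*Notation:* Boldface lower-case (upper-case) letters are vectors (matrices), and calligraphic letters are sets. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\mathbf H\rangle$ is the expectation of $\mathbf H$ in the circuit state.

## II. PROBLEM FORMULATION

Let $\mathcal X\subset\mathbb R^D$ be a finite set of solutions with convex hull $\mathcal K$. An instance is a vector $\mathbf c$, and the task is to attain

$$\mathrm{OPT}(\mathbf c):=\min_{\mathbf x\in\mathcal X}\mathbf c^\top\mathbf x .$$

A *formulation* consists of a smooth family of finite-dimensional states $|\psi(\boldsymbol\theta)\rangle$ with $\boldsymbol\theta\in\mathbb R^P$, decoding observables $\mathbf Z_1,\dots,\mathbf Z_D$, and constraint observables $\mathbf H_1,\dots,\mathbf H_M$. None of these depends on $\mathbf c$. With $z_i(\boldsymbol\theta):=\langle\mathbf Z_i\rangle$ and $F_m(\boldsymbol\theta):=\langle\mathbf H_m\rangle$, the variational problem is

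$$\min_{\boldsymbol\theta}\ \mathbf c^\top\mathbf z(\boldsymbol\theta)\quad\text{s.to}\quad F_m(\boldsymbol\theta)\le0,\quad m=1:M. \tag{1}$$

Any of the constraints may be an equality instead. A multiplier vector $\boldsymbol\lambda$ is *admissible* if it is nonnegative on the inequalities. The Lagrangian is $L(\boldsymbol\theta;\boldsymbol\lambda):=\mathbf c^\top\mathbf z(\boldsymbol\theta)+\sum_m\lambda_mF_m(\boldsymbol\theta)$.

A feasibility-preserving circuit has $M=0$. Constraints merged into one penalty Hamiltonian give $M=1$, with the penalty weight as the multiplier.

**Assumption 1 (exactness).** *(a) For every $\mathbf c$, there is an admissible $\boldsymbol\lambda$ such that*

$$\sum_ic_i\mathbf Z_i+\sum_m\lambda_m\mathbf H_m\succeq\mathrm{OPT}(\mathbf c)\,\mathbf I. \tag{2}$$

*(b) Every vertex of $\mathcal K$ equals $\mathbf z(\boldsymbol\theta)$ for some feasible $\boldsymbol\theta$.*

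Part (a) says that the encoding is correct, and it implies $\mathbf z(\boldsymbol\theta)\in\mathcal K$ for feasible $\boldsymbol\theta$. For diagonal observables, linear programming duality gives (a) whenever every distribution that meets the constraints decodes into $\mathcal K$. If the circuit stays in a subspace, (2) is needed only on that subspace. Together, (a) and (b) give zero optimality and duality gaps.

A *trap* is a local minimizer of (1) whose cost exceeds $\mathrm{OPT}(\mathbf c)$. A formulation is *trap-free* if no instance has a trap.

Fix a vertex $\mathbf v$ of $\mathcal K$, and let $\mathcal T$ be the set of feasible $\boldsymbol\theta$ with $\mathbf z(\boldsymbol\theta)=\mathbf v$.

**Assumption 2 (order $r$ at $\mathbf v$).** *For an integer $r\ge1$, there exist $\kappa>0$ and an open set $\mathcal U$ meeting $\mathcal T$ such that*

$$\|\mathbf z(\boldsymbol\theta)-\mathbf v\|\ge\kappa\,\mathrm{dist}(\boldsymbol\theta,\mathcal T)^{2r}\quad\text{for all feasible }\boldsymbol\theta\in\mathcal U. \tag{3}$$

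Order 1 is the usual quadratic growth condition, and order $r$ implies every higher order. By the Łojasiewicz inequality [22], an exact formulation with a real-analytic circuit has some finite order. The set $\mathcal T$ need not be discrete or smooth.

The instances solved by $\mathbf v$ form the cone

$$\mathcal N:=\{\mathbf c:\ \mathbf c^\top(\mathbf x-\mathbf v)\ge0\ \text{ for all }\mathbf x\in\mathcal K\}.$$

It has nonempty interior. Its number of facets equals the number $\Delta$ of edges of $\mathcal K$ at $\mathbf v$.

## III. APPLICATIONS

We say that $\mathbf v$ *hides an $n$-cube* if there are vectors $\mathbf a\in\operatorname{int}\mathcal N$ and $\mathbf h_1,\dots,\mathbf h_n$ with two properties. First, $\mathbf a\pm\mathbf h_i\in\mathcal N$ for all $i$. Second, for each $\mathbf s\in\{\pm1\}^n$, some $\mathbf x_{\mathbf s}\in\mathcal X$ satisfies

$$\mathbf a^\top(\mathbf x_{\mathbf s}-\mathbf v)=1,\qquad \mathbf h_i^\top(\mathbf x_{\mathbf s}-\mathbf v)=s_i,\quad i=1:n. \tag{4}$$

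There is a simple test for binary problems. Suppose an affine function $\alpha$ vanishes at $\mathbf v$ and is at least 1 on the rest of $\mathcal X$. Suppose also that $n$ coordinates $x_i$ vanish at $\mathbf v$ and take all $2^n$ patterns on the solutions with $\alpha=1$. Then the linear parts of $\alpha$ and $2x_i-\alpha$ serve as $\mathbf a$ and $\mathbf h_i$.

### A. The Opt-Out Problem

One either takes an outside option or makes $n$ binary choices:

$$\mathcal X=\{\mathbf 0\}\cup\{(1,\mathbf s):\mathbf s\in\{\pm1\}^n\},\qquad \mathcal K=\{\mathbf x:\ |x_i|\le x_0\le1,\ i=1:n\}.$$

Up to an affine map, this is weighted independent set on a star with $n$ leaves. The vertex $\mathbf v=\mathbf 0$ has $\Delta=2^n$. It hides an $n$-cube, with the coordinate vectors as $\mathbf a$ and $\mathbf h_i$.

### B. Assignment

Let $\mathcal X$ be the $q\times q$ permutation matrices, $q\ge4$, and let $\mathbf v$ be the identity. The union of the identity and a $q$-cycle supports only these two permutations, so $\Delta\ge(q-1)!$.

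The identity hides a cube of dimension $n=\lfloor q/2\rfloor$. To see this, name $2n$ of the indices $u_i,w_i$, with $i$ taken modulo $n$. Call all loops and the arcs $u_i\to u_{i+1}$, $u_i\to w_i$, $w_i\to u_{i+1}$ allowed. Let $\alpha$ be $1-x_{u_1u_1}$ plus the number of other arcs used. Every nontrivial allowed cycle visits $u_1$, and it may visit any subset of the $w_i$. The test therefore applies to the coordinates $x_{u_iw_i}$.

### C. QUBO

For quadratic unconstrained binary optimization (QUBO) on bits $b_0,\dots,b_n$, take $\mathcal X=\{(b_ib_j)_{i\le j}\}$. The vertex $\mathbf 0$ hides an $n$-cube, with $\alpha=b_0+(1-b_0)\sum_{i\ge1}b_i$.

## IV. PERFORMANCE ANALYSIS

### A. Lower Bounds

Set

$$d:=\binom{P+r}{r}-1+M,$$

so that $d=P+M$ under quadratic growth. Both lower bounds rest on the next lemma, which certifies local minimality by a matrix inequality whose size does not depend on the number of qubits. All proofs are in the Appendix.

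**Lemma 1.** *Under Assumptions 1 and 2, there exist $\boldsymbol\theta_v\in\mathcal T$, a subspace $\mathcal E\subseteq\mathbb R^D\times\mathbb R^M$, and a linear map $\mathbf S$ from $\mathcal E$ to the Hermitian matrices of some order at most $d$, such that the cone*

$$\mathcal C:=\{\mathbf c:\ (\mathbf c,\boldsymbol\lambda)\in\mathcal E\text{ and }\mathbf S(\mathbf c,\boldsymbol\lambda)\succeq0\text{ for some }\boldsymbol\lambda\}$$

*contains $\mathcal N$, and $\boldsymbol\theta_v$ is a local minimizer of (1) for every $\mathbf c\in\mathcal C+\operatorname{int}\mathcal N$.*

A trap-free formulation must have $\mathcal C=\mathcal N$. Counting the facets that $M$ auxiliary variables can produce gives the main result.

**Theorem 1 (root law).** *Under Assumptions 1 and 2, every trap-free formulation satisfies*

$$\Delta\le(d+2)^{M+1}\le(P+M+2)^{r(M+1)}. \tag{5}$$

Theorem 1 would allow the traps to be rare and nearly optimal. The next result excludes this when $\mathbf v$ hides a cube.

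**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\mathbf v$ hide an $n$-cube. For $\rho\in(0,1)$, consider the instances*

$$\mathbf c_{\mathbf s}:=\rho n\,\mathbf a-\sum_is_i\mathbf h_i,\qquad\mathbf s\in\{\pm1\}^n.$$

*Except for a fraction of at most*

$$d\,\exp\!\Big(-\frac{\rho^2n}{8(M+1)}\Big) \tag{6}$$

*of these instances, $\boldsymbol\theta_v$ is a trap whose cost exceeds the optimum by at least $(1-\rho)n$.*

For fixed $\rho$ and polynomial $P$, the fraction (6) tends to zero whenever $r(M+1)=o(n/\log n)$. In the opt-out problem, the trap collects a reward of $\rho n$ when $n$ is available. Its approximation ratio $\rho$ can be any positive constant.

**Remark 1.** Lemma 1, and hence both theorems, has two variants.

*(a)* Drop Assumption 2, and take any $r\ge1$ and any $\boldsymbol\theta_v\in\mathcal T$. Local minimality is then replaced by stationarity to high order: some admissible $\boldsymbol\lambda$ satisfies $L(\boldsymbol\theta_v;\boldsymbol\lambda)=\mathbf c^\top\mathbf v$ and $L(\boldsymbol\theta_v+\mathbf u;\boldsymbol\lambda)\ge\mathbf c^\top\mathbf v-O(\|\mathbf u\|^{2r+2})$.

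*(b)* Replace (3) by $L(\boldsymbol\theta;\boldsymbol\lambda)-\mathbf c^\top\mathbf v\ge\kappa\,\mathrm{dist}(\boldsymbol\theta,\mathcal T)^{2r}$ on all of $\mathcal U$, for one pair $(\mathbf c,\boldsymbol\lambda)$ that satisfies (2) with $\mathbf c\in\mathcal N$. Then, at the point $\boldsymbol\theta_v$ of Lemma 1, the conclusion of (a) holds near $\mathbf u=\mathbf 0$ without the error term. For a penalty Hamiltonian $\mathbf H_1\succeq0$, the trap is thus a local minimum of the penalized objective for all large weights.

### B. Matching Constructions

Let $P_{\min}(M,r)$ be the least $P$ among exact trap-free formulations of the opt-out problem that have $M$ constraints and order $r$ at $\mathbf 0$.

**Theorem 3.** *For all integers $0\le M<n$ and $k\ge1$,*

$$2^{\frac n{M+1}}-M-2\le P_{\min}(M,1)\le(M+1)\big(2^{\lceil\frac n{M+1}\rceil}+1\big), \tag{7}$$

$$2^{\frac n{2k(M+1)}}-M-2\le P_{\min}(M,2k)\le k(M+1)\,2^{\lceil\frac n{k(M+1)}\rceil}. \tag{8}$$

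*The upper bound in (7) uses one layer of $R_Y$ gates, and that in (8) uses an analytic family of states. Both use diagonal observables.*

By (7), one multiplier reduces the parameter count to about its square root, two reduce it to about its cube root, and so on. No formulation of order 1 does better. By (8), extremely flat minima can also stand in for multipliers. Up to polynomial factors, the parameter count is governed by the product $r(M+1)$:

$$P_{\min}(M,r)=2^{\Theta\left(\frac{n}{r(M+1)}\right)}\qquad(r\le n).$$

### C. Convergence of VQEC

We next check that the absence of traps can be turned into a guarantee for the algorithm. Suppose

$$\mathcal K=\{\mathbf A\mathbf y:\ \mathbf B\mathbf y=\mathbf b,\ \mathbf y\in[0,1]^P\}, \tag{9}$$

with $M$ equations. Apply $R_Y(2\theta_p)$ to qubit $p$, so that its mean is $y_p=\sin^2\theta_p$. Take $\mathbf z=\mathbf A\mathbf y$ and the equality constraints $\mathbf f:=(F_1,\dots,F_M)^\top=\mathbf B\mathbf y-\mathbf b=\mathbf 0$. Starting from $\theta_p=\pi/4$ and $\boldsymbol\lambda=\mathbf 0$, iterate

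$$
\begin{aligned}
\tilde{\boldsymbol\theta}&=\boldsymbol\theta-\mu\,\hat{\mathbf g}(\boldsymbol\lambda), &
\tilde{\boldsymbol\lambda}&=\boldsymbol\lambda+\hat{\mathbf f}(\boldsymbol\theta),\\
\boldsymbol\theta^+&=\mathrm{clip}_\delta\big(\boldsymbol\theta-\mu\,\hat{\mathbf g}(\tilde{\boldsymbol\lambda})\big), &
\boldsymbol\lambda^+&=\boldsymbol\lambda+\mu\,\hat{\mathbf f}(\tilde{\boldsymbol\theta}).
\end{aligned}\tag{10}
$$

Here $\hat{\mathbf g}(\cdot)$ is the parameter-shift estimate of $\nabla_{\boldsymbol\theta}L(\boldsymbol\theta;\cdot)$, and $\hat{\mathbf f}$ estimates $\mathbf f$. Each of the $2P+2$ settings receives one independent shot. This is the iteration of [5] for equality constraints, with one change: the angles are clipped to $[\delta,\pi/2-\delta]$.

**Theorem 4.** *This formulation is exact, trap-free, and of order 1 at every vertex. Let $\Gamma\ge2$ bound $P$, $M$, the magnitudes of the entries of $\mathbf A^\top\mathbf c$, $\mathbf B$, $\mathbf b$, and the norm of an optimal multiplier. For each $\epsilon\in(0,1)$, there are $\delta$, $\mu$, and $T\le\mathrm{poly}(\Gamma)\,\epsilon^{-6}$, depending only on $\Gamma$ and $\epsilon$, such that an iterate drawn uniformly from the first $T$ satisfies*

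$$\mathbb E\,|\mathbf c^\top\mathbf z-\mathrm{OPT}(\mathbf c)|\le\epsilon,\qquad\mathbb E\,\|\mathbf f\|\le\epsilon .$$

### D. Discussion

For assignment, Theorem 4 applies with $P=q^2$ and $M=2q$. A basic optimal dual solution has entries of magnitude at most $2q\max_i|c_i|$, so $\Gamma$ is polynomial for polynomially bounded costs. In contrast, (5) shows that an exact trap-free formulation of order $r$ with $M\le1$ needs

$$P\ge\big((q-1)!\big)^{1/(2r)}-3 .$$

If $P$ is polynomial and $r$ is bounded, (5) forces $M=\Omega(q)$. The $2q$ multipliers are therefore optimal up to a constant. This bears on modeling. Merging constraints, as done for constrained MaxCut in [5], preserves the feasible solutions but can raise the required parameter count exponentially.

Multipliers also have limits.

**Corollary 1.** *An exact trap-free formulation of QUBO on $n+1$ bits, of order $r$ at $\mathbf 0$, satisfies $r\log(P+M+2)=\Omega(n^{2/13})$.*

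Three restrictions should be kept in mind. The lower bounds do not cover circuits whose gates depend on $\mathbf c$, such as QAOA with tied angles. They establish that traps exist, but do not measure their basins. Finally, the circuits in (7) and Theorem 4 prepare product states, so the separation is between ways of handling constraints and is not a quantum speedup.

## V. CONCLUSIONS

For exact, cost-independent formulations with quadratic growth, avoiding spurious minima with $M$ multipliers requires $P+M+2\ge\Delta^{1/(M+1)}$. The opt-out problem attains this rate for every $M$. On assignment, separate multipliers are exponentially more economical than feasibility-preserving circuits or a single merged constraint of bounded order.

Three questions remain: *d1)* whether a similar law holds for cost-dependent circuits; *d2)* how often a random initialization reaches the traps of Theorem 2; and *d3)* whether nonbipartite perfect matching, whose cones at vertices have small linear lifts [19], has a polynomial-size trap-free formulation of order 1.

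## Appendix A: Proof of Lemma 1 and Remark 1

*Certificates.* For $\mathbf e=(\mathbf c,\boldsymbol\lambda)$, define

$$\mathbf H(\mathbf e):=\sum_ic_i(\mathbf Z_i-v_i\mathbf I)+\sum_m\lambda_m\mathbf H_m .$$

Then $\langle\mathbf H(\mathbf e)\rangle=L(\boldsymbol\theta;\boldsymbol\lambda)-\mathbf c^\top\mathbf v$. If $\boldsymbol\lambda$ is admissible and $\boldsymbol\theta$ is feasible, then

$$\mathbf c^\top(\mathbf z-\mathbf v)\ge\langle\mathbf H(\mathbf e)\rangle. \tag{A1}$$

Let $\mathcal G$ be the convex cone of those $\mathbf e$ for which $\boldsymbol\lambda$ is admissible and $\mathbf H(\mathbf e)\succeq0$. By (2), every $\mathbf c\in\mathcal N$ is the cost part of an element of $\mathcal G$.

Let $\mathcal E$ be the span of $\mathcal G$, and take $\bar{\mathbf e}=(\bar{\mathbf c},\bar{\boldsymbol\lambda})$ in the relative interior of $\mathcal G$. For $\mathbf e\in\mathcal E$ and large $t$, both $t\mathbf H(\bar{\mathbf e})\pm\mathbf H(\mathbf e)$ are positive semidefinite. Hence $\mathbf H(\mathbf e)$ annihilates the kernel of $\mathbf H(\bar{\mathbf e})$. If $\boldsymbol\phi(\boldsymbol\theta)$ denotes the projection of $|\psi(\boldsymbol\theta)\rangle$ onto the range of $\mathbf H(\bar{\mathbf e})$, it follows that

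$$\langle\mathbf H(\mathbf e)\rangle=\boldsymbol\phi^\dagger\mathbf H(\mathbf e)\boldsymbol\phi\quad(\mathbf e\in\mathcal E),\qquad \langle\mathbf H(\bar{\mathbf e})\rangle\ge\gamma\|\boldsymbol\phi\|^2 \tag{A2}$$

for some $\gamma>0$. Combining (A1) and (A2), every feasible $\boldsymbol\theta$ satisfies

$$\gamma\|\boldsymbol\phi\|^2\le\|\bar{\mathbf c}\|\,\|\mathbf z-\mathbf v\|. \tag{A3}$$

In particular, $\boldsymbol\phi$ vanishes on $\mathcal T$.

*A small subspace.* For $\boldsymbol\zeta\in\mathcal T$, let $\mathcal V(\boldsymbol\zeta)$ be the complex span of the partial derivatives of $\boldsymbol\phi$ at $\boldsymbol\zeta$ of orders $1$ through $r$. Its dimension is at most $\binom{P+r}r-1$. Choose $\boldsymbol\theta_v\in\mathcal T\cap\mathcal U$ to maximize this dimension, and put $\mathcal V:=\mathcal V(\boldsymbol\theta_v)$.

Derivatives that form a basis of $\mathcal V$ remain independent at nearby $\boldsymbol\zeta\in\mathcal T$. By maximality, they span $\mathcal V(\boldsymbol\zeta)$. Thus the projector onto $\mathcal V(\boldsymbol\zeta)$ converges to the projector onto $\mathcal V$ as $\boldsymbol\zeta\to\boldsymbol\theta_v$ within $\mathcal T$.

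Now let $\boldsymbol\theta\to\boldsymbol\theta_v$. Let $\boldsymbol\zeta$ be a point of the closed set $\mathcal T$ nearest to $\boldsymbol\theta$, at distance $\eta$. Then $\boldsymbol\zeta\to\boldsymbol\theta_v$, and Taylor's theorem at $\boldsymbol\zeta$ places $\boldsymbol\phi(\boldsymbol\theta)$ within $O(\eta^{r+1})$ of $\mathcal V(\boldsymbol\zeta)$, with a uniform constant. The component of $\boldsymbol\phi(\boldsymbol\theta)$ orthogonal to $\mathcal V$ therefore obeys

$$\|\boldsymbol\phi_\perp\|\le o(1)\,\big(\|\boldsymbol\phi\|+\eta^r\big). \tag{A4}$$

*The matrix inequality.* Let $\mathbf S(\mathbf e)$ be the direct sum of the compression of $\mathbf H(\mathbf e)$ to $\mathcal V$ and the diagonal matrix of the inequality multipliers. Its order is at most $d$. It is positive semidefinite on $\mathcal G$, so $\mathcal N\subseteq\mathcal C$.

Take $\mathbf e_1=(\mathbf c_1,\boldsymbol\lambda_1)\in\mathcal E$ with $\mathbf S(\mathbf e_1)\succeq0$. Then $\boldsymbol\lambda_1$ is admissible. Splitting $\boldsymbol\phi$ along $\mathcal V$ and its complement gives

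$$\langle\mathbf H(\mathbf e_1)\rangle\ge-3\|\mathbf H(\mathbf e_1)\|\,\|\boldsymbol\phi\|\,\|\boldsymbol\phi_\perp\|. \tag{A5}$$

For feasible $\boldsymbol\theta\to\boldsymbol\theta_v$, apply (A1), (A5), and (A4), and then (A3) and (3):

$$\mathbf c_1^\top(\mathbf z-\mathbf v)\ge-o(1)\big(\|\boldsymbol\phi\|^2+\eta^{2r}\big)\ge-o(1)\,\|\mathbf z-\mathbf v\|.$$

If $\mathbf c_2\in\operatorname{int}\mathcal N$, there is $\kappa'>0$ with $\mathbf c_2^\top(\mathbf z-\mathbf v)\ge\kappa'\|\mathbf z-\mathbf v\|$ for all $\mathbf z\in\mathcal K$. Adding the two inequalities shows that $\boldsymbol\theta_v$ is a local minimizer for $\mathbf c_1+\mathbf c_2$. This proves the lemma.

*The variants.* Choose $t>0$ with $\mathbf c_2-t\bar{\mathbf c}\in\mathcal N$, and let $\mathbf e_2\in\mathcal G$ have this cost part. The vector $\mathbf e=\mathbf e_1+t\bar{\mathbf e}+\mathbf e_2$ has cost part $\mathbf c_1+\mathbf c_2$ and admissible multipliers. By (A2), $\langle\mathbf H(\mathbf e)\rangle$ vanishes at $\boldsymbol\theta_v$. By (A2) and (A5), there are constants $C,C'$ such that, for all $\boldsymbol\theta$,

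$$\langle\mathbf H(\mathbf e)\rangle\ge t\gamma\|\boldsymbol\phi\|^2-C\|\boldsymbol\phi\|\|\boldsymbol\phi_\perp\|\ge-C'\|\boldsymbol\phi_\perp\|^2 .$$

This bound uses neither (3) nor the maximality of $\dim\mathcal V$. Taylor's theorem at $\boldsymbol\theta_v$ gives $\|\boldsymbol\phi_\perp\|=O(\|\boldsymbol\theta-\boldsymbol\theta_v\|^{r+1})$, which proves (a).

Under the hypothesis of (b), (A2) gives $\eta^r=O(\|\boldsymbol\phi\|)$. Then (A4) gives $\|\boldsymbol\phi_\perp\|\le o(1)\|\boldsymbol\phi\|$, so the middle expression above is nonnegative near $\boldsymbol\theta_v$. ∎

## Appendix B: Proof of Theorem 1

Without traps, Lemma 1 gives $\mathcal C+\operatorname{int}\mathcal N\subseteq\mathcal N$. Since $\mathcal N$ is a closed cone, $\mathcal C=\mathcal N$.

Replace $\mathcal E$ by the span of $\{\mathbf S\succeq0\}$, and compress $\mathbf S$ to its range at a relative interior point of this cone. As in Appendix A, this removes only a common kernel. The set $\{\mathbf S\succ0\}$ is now open, convex, and dense in $\{\mathbf S\succeq0\}$.

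Since $\mathcal N$ has interior, $\mathcal E$ projects onto $\mathbb R^D$. We may thus use coordinates $\mathbf e=(\mathbf c,\mathbf y)$ with $\mathbf y\in\mathbb R^k$ and $k\le M$. The projection of $\{\mathbf S\succ0\}$ is open, convex, and dense in $\mathcal N$, so it equals $\operatorname{int}\mathcal N$.

Consider the real polynomial

$$g_R(\mathbf e):=\det\mathbf S(\mathbf e)\cdot(R^2-\|\mathbf e\|^2),$$

whose degree is at most $d+2$. Its logarithm has a negative definite Hessian on $\{\mathbf S\succ0,\ \|\mathbf e\|<R\}$. Let $\mathcal N_R$ be the projection of the compact convex set $\{\mathbf S\succ0,\ g_R\ge1\}$. The sets $\mathcal N_R$ increase to $\operatorname{int}\mathcal N$ as $R\to\infty$. Take $R$ large enough that $g_R>1$ somewhere on $\{\mathbf S\succ0\}$.

For $\mathbf c\in\partial\mathcal N_R$, let $\mathbf y$ maximize $g_R(\mathbf c,\cdot)$ subject to $\mathbf S\succ0$. The maximum equals 1, since otherwise $\mathbf c$ would be interior. Hence

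$$g_R=1,\qquad\nabla_{\mathbf y}g_R=\mathbf 0. \tag{B1}$$

At this point $\nabla^2_{\mathbf y}g_R$ is negative definite. Also $\nabla_{\mathbf c}g_R\ne\mathbf 0$, because the point does not maximize the concave function $\ln g_R$. The Jacobian of the $k+1$ equations (B1) therefore has full rank. Consequently, $(\mathbf c,\mathbf y)$ lies on an irreducible component of dimension $D-1$ of their complex solution set.

We use three standard facts on degrees [23]. The degrees of all irreducible components of a zero set sum to at most the product of the degrees of its equations. A linear projection does not increase degree. A proper irreducible subvariety lies in a hypersurface of no larger degree. Apply these to the components of dimension $D-1$, projected to $\mathbb C^D$. The result is a nonzero polynomial $p_R$ of degree at most $(d+2)^{M+1}$ that vanishes on $\partial\mathcal N_R$.

Normalize the coefficient vectors of the $p_R$, and pass to a subsequence $R\to\infty$ along which $p_R\to p\ne0$. Fix $\mathbf c\in\partial\mathcal N$ and a segment from an interior point of $\mathcal N$ to $\mathbf c$. The segment leaves $\mathcal N_R$ at points that converge to $\mathbf c$, so $p(\mathbf c)=0$.

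Thus $p$ vanishes on all $\Delta$ facets of $\mathcal N$ and has $\Delta$ distinct linear factors. This gives the first inequality in (5). The second follows from $\binom{P+r}r\le(P+1)^r$. ∎

## Appendix C: Proof of Theorem 2

Since $\mathcal N\subseteq\mathcal C$, there are $\mathbf e_i^\pm\in\mathcal E$ with cost parts $(\mathbf a\pm\mathbf h_i)/2$ and $\mathbf S(\mathbf e_i^\pm)\succeq0$. Put

$$\mathbf e_i:=\mathbf e_i^++\mathbf e_i^-,\qquad\mathbf D_i:=\mathbf S(\mathbf e_i),\qquad\mathbf G_i:=\mathbf S(\mathbf e_i^+-\mathbf e_i^-).$$

Then $-\mathbf D_i\preceq\mathbf G_i\preceq\mathbf D_i$.

All the $\mathbf e_i$ have the same cost part $\mathbf a\neq\mathbf 0$, so they span a space of dimension $k$ with $1\le k\le M+1$. Select a basis $\{\mathbf e_j\}_{j\in\mathcal J}$ of maximal volume among them, that is, a barycentric spanner [24]. By Cramer's rule, every $\mathbf e_i$ has coefficients in $[-1,1]$ in this basis. Hence $\mathbf D_i\preceq\sum_{j\in\mathcal J}\mathbf D_j$. Define

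$$\mathbf e_0:=\frac1{2k}\sum_{j\in\mathcal J}\mathbf e_j+\frac1{2n}\sum_{i=1}^n\mathbf e_i,\qquad\mathbf D_0:=\mathbf S(\mathbf e_0).$$

The cost part of $\mathbf e_0$ is $\mathbf a$, and

$$\mathbf D_i\preceq2k\,\mathbf D_0,\qquad\sum_{i=1}^n\mathbf D_i\preceq2n\,\mathbf D_0 .$$

All the $\mathbf D_i$ and $\mathbf G_i$ vanish on the kernel of $\mathbf D_0$. After restricting to its range and applying a congruence, we may assume $\mathbf D_0=\mathbf I$.

Write $\mathbf G_i=\mathbf D_i^{1/2}\mathbf U_i\mathbf D_i^{1/2}$ with $\mathbf U_i$ Hermitian and $\|\mathbf U_i\|\le1$. Then $\mathbf G_i^2\preceq\|\mathbf D_i\|\mathbf D_i$, and so

$$\sigma^2:=\Big\|\sum_i\mathbf G_i^2\Big\|\le4kn .$$

For uniform signs and Hermitian matrices of order at most $d$, Theorem 4.1 of [25] states that

$$\Pr\Big[\lambda_{\max}\Big(\sum_is_i\mathbf G_i\Big)\ge t\Big]\le d\,e^{-t^2/(2\sigma^2)}.$$

Take $t=\rho n$. Outside a fraction (6) of the signs, there is $\tau<\rho n$ with $\tau\mathbf D_0-\sum_is_i\mathbf G_i\succeq0$. This means that $\tau\mathbf a-\sum_is_i\mathbf h_i\in\mathcal C$.

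Since $(\rho n-\tau)\mathbf a\in\operatorname{int}\mathcal N$, Lemma 1 makes $\boldsymbol\theta_v$ a local minimizer for $\mathbf c_{\mathbf s}$. Finally, (4) gives $\mathbf c_{\mathbf s}^\top(\mathbf x_{\mathbf s}-\mathbf v)=-(1-\rho)n$. ∎

## Appendix D: Proof of Theorem 3

The lower bounds are (5) with $\Delta=2^n$.

For the upper bounds, split the $n$ signs as evenly as possible into groups $j=0,\dots,M$. Each group has its own register, whose outcomes decode into the opt-out polytope of that group. Write the mean decoded point as $(\alpha_j,\mathbf y_j)$, and set

$$\mathbf z=(\alpha_0,\mathbf y_0,\dots,\mathbf y_M),\qquad F_j=\alpha_j-\alpha_0\le0,\quad j=1:M.$$

Any distribution that meets the constraints has $\|\mathbf y_j\|_\infty\le\alpha_j\le\alpha_0\le1$. It decodes into $\mathcal K$, so Assumption 1(a) holds.

### 1. Order one

Give each vertex $x$ of a group's polytope one qubit, which is *marked* with probability $p_x=\sin^2\theta_x$. An outcome decodes to the average of the marked vertices, or to the average of all vertices if none is marked. The parameter count is at most that in (7). Marking one vertex per group gives Assumption 1(b).

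To check the order, take a point $\boldsymbol\theta_0$ at which each group marks only its vertex $\mathbf 0$. Every other outcome of a group has first coordinate at least $1/2$. Hence $\alpha_j\ge\frac12\max\{1-p_{\mathbf 0},\max_{x\ne\mathbf 0}p_x\}$. For feasible $\boldsymbol\theta$ near $\boldsymbol\theta_0$, this gives $\|\mathbf z\|\ge\max_j\alpha_j\ge\kappa\|\boldsymbol\theta-\boldsymbol\theta_0\|^2$.

Trap-freeness rests on the following claim. Assign real values $w_x$ to the vertices of one group. Let $\bar w(\mathcal B)$ be their average over a set $\mathcal B$, with the overall average used for $\mathcal B=\emptyset$. Let $G(\mathbf p)$ be the expectation of $\bar w$ on the marked set. *Every first-order stationary point of $G$ on the unit cube has $G=w_{\min}$.*

To prove it, note that

$$\partial G/\partial p_x=\mathbb E\,[\bar w(\mathcal B\cup\{x\})-\bar w(\mathcal B)],$$

where $\mathcal B$ is the set of other marked vertices. Let $x^*$ attain $w_{\min}$.

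Suppose $p_{x^*}<1$. Stationarity requires $\partial G/\partial p_{x^*}\ge0$. Each term in the expectation is nonpositive, and it vanishes only if $\bar w(\mathcal B)=w_{\min}$. So this equality holds almost surely, and $G=w_{\min}$.

Suppose instead $p_{x^*}=1$. Let $x$ have the largest value among the vertices with $p_x>0$. If $w_x>w_{\min}$, then $\bar w(\mathcal B)<w_x$ almost surely. This makes $\partial G/\partial p_x>0$, which contradicts stationarity. So again $G=w_{\min}$, and the claim holds.

Since $\sin^2$ is an open map onto $[0,1]$, a local minimizer of (1) gives a local minimizer in the variables $\mathbf p$. The Fritz John conditions over a convex set [26] supply $(\lambda_0,\boldsymbol\lambda)\ge\mathbf 0$, not all zero, with $\lambda_jF_j=0$ for $j\ge1$, such that $\mathbf p$ is stationary on the cube for $\lambda_0\mathbf c^\top\mathbf z+\sum_{j\ge1}\lambda_jF_j$. This function is a sum over groups of functions of the form $G$. By the claim, $\mathbf p$ minimizes it globally.

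If $\lambda_0=0$, its minimum would be zero, although all the $F_j$ can be made equal to $-1$. Thus $\lambda_0>0$, and $\mathbf p$ is globally optimal by weak duality.

### 2. Order $2k$

Split each group into $k$ blocks of at most $\lceil n/(k(M+1))\rceil$ signs. The parameters of the group are $\mathbf u=(\mathbf u_1,\dots,\mathbf u_k)$, where $\mathbf u_b$ has one real entry per sign pattern of block $b$. The count is at most that in (8). The state of the group is the normalization of

$$(1-\|\mathbf u\|^2)^{k+1}|\mathrm{out}\rangle\ \oplus\ \bigotimes_{b=1}^k\Big[(\mathbf u_b\otimes\mathbf u)\oplus\big(\|\mathbf u\|^2-k\|\mathbf u_b\|^2\big)|\bot\rangle\Big].$$

No bracket vanishes for $\mathbf u\ne\mathbf 0$, so the vector is never zero and the state is analytic.

The outcome "out" decodes to $\mathbf 0$. Every other outcome has first coordinate 1. In block $b$, it decodes to the pattern that indexes $\mathbf u_b$, or to zero on $\bot$. Put $w_b=\|\mathbf u_b\|^2/\|\mathbf u\|^2$. Given that "out" does not occur, block $b$ avoids $\bot$ with probability

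$$t(w_b),\qquad t(w):=\frac{w}{w+(1-kw)^2}.$$

The function $t$ increases strictly on $[0,1/k]$ to $t(1/k)=1$, and then decreases strictly.

With $R=\|\mathbf u\|$ and $\hat{\mathbf u}=\mathbf u/R$, we have

$$\frac\alpha{1-\alpha}=Q(\hat{\mathbf u})\,\frac{R^{4k}}{(1-R^2)^{2k+2}}, \tag{D1}$$

where $Q$ is continuous and positive. The radial factor is strictly monotone on each side of $R=1$, where $\alpha=1$.

Taking $\mathbf u=\mathbf 0$, or taking each $\mathbf u_b$ to be a coordinate vector divided by $\sqrt k$, gives Assumption 1(b). Near the origin, (D1) gives $\alpha_j\ge\kappa R_j^{4k}$. Since $\|\mathbf z\|\ge\max_j\alpha_j$ at feasible points, the formulation has order $2k$.

The cost has the form $c_0\alpha_0+\sum_j\alpha_jg_j(\hat{\mathbf u}^{(j)})$. Here

$$g_j=\sum_bt(w_b)\,\beta_b,$$

and $\beta_b$ is a Rayleigh quotient in $\mathbf u_b$. Its minimum is $-\|\mathbf c_b\|_1$, where $\mathbf c_b$ holds the costs of block $b$.

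Every local minimizer of $g_j$ on the sphere is global. Indeed, each nonzero $\mathbf u_b$ must minimize its Rayleigh quotient, and we may assign a minimizing direction to each zero $\mathbf u_b$. Keep these directions, and move the $w_b$ linearly toward $1/k$. This strictly lowers $g_j$ unless $g_j$ already equals its minimum $g_j^*=-\sum_b\|\mathbf c_b\|_1$.

By (D1), small changes of $\alpha_j\in[0,1]$ and $\hat{\mathbf u}^{(j)}$ can be made independently through small changes of the parameters. When $\alpha_j=0$, the direction can be chosen freely. At a local minimizer of (1), we may therefore take $g_j=g_j^*$ for all $j$.

The vector $(\alpha_j)$ then locally minimizes the linear function $c_0\alpha_0+\sum_j\alpha_jg_j^*$ over $0\le\alpha_j\le\alpha_0\le1$. Its value is thus $\min\{0,\,c_0+\sum_jg_j^*\}=\mathrm{OPT}(\mathbf c)$. ∎

## Appendix E: Proof of Theorem 4

Exactness follows from linear programming duality. Because $\sin^2$ is open onto $[0,1]$, a local minimizer of (1) gives a local, and hence global, minimizer of the linear program in $\mathbf y$; compare [13,14].

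For feasible $\mathbf y$, Hoffman's bound [27] gives a feasible $\mathbf y'$ with $\mathbf A\mathbf y'=\mathbf v$ and $\|\mathbf y-\mathbf y'\|=O(\|\mathbf z-\mathbf v\|)$. Since $\arcsin\sqrt y$ is $\frac12$-Hölder, (3) holds with $r=1$.

For convergence, we use the correspondence between reparameterized gradient descent and mirror descent [28,29]. Below, $C$ denotes a polynomial in $\Gamma$ that may change between occurrences. Put $\mathbf w=\mathbf A^\top\mathbf c$. Let $(\mathbf y^*,\boldsymbol\lambda^*)$ be a primal-dual optimal pair with $\|\boldsymbol\lambda^*\|\le\Gamma$.

For $\delta<\pi/4$, clip $\mathbf y^*$ to $[\sin^2\delta,\cos^2\delta]^P$ to obtain $\mathbf y^\circ$. Then $|y_p^\circ-y_p^*|\le\delta^2$. On $[\delta,\pi/2-\delta]$, define

$$V_p(\theta):=-\tfrac14\big[y_p^\circ\ln\sin^2\theta+(1-y_p^\circ)\ln\cos^2\theta\big]\ge0 .$$

Differentiation gives

$$V_p'(\theta)\sin2\theta=\sin^2\theta-y_p^\circ,\qquad0\le V_p''\le2/\delta^2. \tag{E1}$$

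Extend $V_p$ to $\mathbb R$ by its tangents at the endpoints. The extension is convex and has its minimum in the interval, so clipping cannot increase it. Define

$$W:=\sum_pV_p(\theta_p)+\tfrac12\|\boldsymbol\lambda-\boldsymbol\lambda^*\|^2,$$

whose initial value is at most $C$.

Condition on the current iterate. The shots are independent, so

$$\mathbb E\,\hat g_p(\tilde{\boldsymbol\lambda})=\sin2\theta_p\,\big[\mathbf w+\mathbf B^\top(\boldsymbol\lambda+\mathbf f)\big]_p .$$

Both gradient estimates in (10) have norm at most $C(1+\|\boldsymbol\lambda-\boldsymbol\lambda^*\|)$. Moreover, $\mathbf f$ is $C$-Lipschitz and $\|\hat{\mathbf f}\|\le C$. Expanding $W^+$ and using (E1) gives

$$\mathbb EW^+\le W-\mu(\mathbf y-\mathbf y^\circ)^\top\big[\mathbf w+\mathbf B^\top(\boldsymbol\lambda+\mathbf f)\big]+\mu(\boldsymbol\lambda-\boldsymbol\lambda^*)^\top\mathbf f+C\frac{\mu^2}{\delta^2}(1+W).$$

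Replacing $\mathbf y^\circ$ by $\mathbf y^*$ costs at most $C\mu\delta^2(1+W)$. Set $\mu=\delta^4$ and use $\mathbf B(\mathbf y-\mathbf y^*)=\mathbf f$. For a fixed polynomial $C_1\ge1$ in $\Gamma$, we obtain

$$\mathbb EW^+\le W-\delta^4E+C_1\delta^6(1+W), \tag{E2}$$

where

$$E:=\big[\mathbf w^\top(\mathbf y-\mathbf y^*)+\boldsymbol\lambda^{*\top}\mathbf f\big]+\|\mathbf f\|^2 .$$

The bracket is nonnegative by optimality of $(\mathbf y^*,\boldsymbol\lambda^*)$. The term $\|\mathbf f\|^2$ comes from the perturbed multiplier $\tilde{\boldsymbol\lambda}$, and it is what controls individual iterates.

Take $\delta$ with $C_1\delta^6\le1$, and let $T=\lceil1/(C_1\delta^6)\rceil$. By (E2), $\mathbb E(1+W_t)\le e^2(1+W_0)$ for $t\le T$. Summing (E2) then gives $\frac1T\sum_{t<T}\mathbb EE_t\le C\delta^2$.

For a uniformly drawn iterate, it follows that $\mathbb E\|\mathbf f\|\le C\delta$ and

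$$\mathbb E|\mathbf w^\top(\mathbf y-\mathbf y^*)|\le\mathbb EE+\Gamma\,\mathbb E\|\mathbf f\|\le C\delta .$$

Choosing $\delta=\epsilon/C$ for a large enough $C$ completes the proof. ∎

## Appendix F: Proof of Corollary 1

As in Appendix B, $\mathcal N=\mathcal C$. So $\mathcal N$ is the projection of a set defined by a real linear matrix inequality of order at most $2d$.

Here $\mathcal N$ consists of the nonnegative quadratic functions of $(b_0,\mathbf b)\in\{0,1\}^{n+1}$ that vanish at zero. Setting $b_0=1$ maps it linearly onto the cone of all nonnegative quadratics $g$ on $\{0,1\}^n$. A preimage of $g$ is

$$g(\mathbf b)+g(\mathbf 0)(1-b_0)\Big(\sum_{i\ge1}b_i-1\Big).$$

The slice of the image on which $g$ has mean 1 is the polar of the correlation polytope about its centroid. This polar thus has a semidefinite lift of size at most $2d$.

Polarity preserves the least size of such a lift [17]. For the correlation polytope, that size is $2^{\Omega(n^{2/13})}$ [18]. The claim follows from $d\le(P+M+2)^r$. ∎
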